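# Necessary and removable logarithms in two-point gradient-free stochastic convex optimization on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic convex optimization on the unit simplex in $\mathbb R^n$ when one oracle call evaluates one realization at two points. Suppose the Euclidean Lipschitz constant of the realizations has mean square at most $M_2^2$, and $n$ and $M_2/\varepsilon$ are large. We prove that every method needs $\Omega\left(M_2^2\varepsilon^{-2}\ln\min\{n,M_2/\varepsilon\}\right)$ calls to reach expected error $\varepsilon$. This holds for exact values of smooth convex realizations, with no restriction on the smoothness constant. The estimate $\mathrm O(M_2^2\varepsilon^{-2}\ln n)$ of Gasnikov, Lagunovskaya, Usmanova and Fedorenko is therefore exact in order when $\varepsilon\le M_2n^{-a}$, for any fixed $a>0$.

For realizations that are $M$-Lipschitz in the $l_1$ norm, the logarithm can be removed. Under noise of level $\delta$ that is independent of the queries, $\mathrm O(M^2n\varepsilon^{-2}+M^2n^2\delta^2\varepsilon^{-4})$ calls suffice. This disproves an optimality conjecture of the same authors.

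**Keywords:** gradient-free methods, two-point oracle, lower bounds, mirror descent, inexact oracle.

## 1. Introduction

Suppose that someone must divide a unit of resource among $n$ uses, that is, choose a point

$$x\in S_n(1)=\Big\{x\ge0:\ \sum_{i=1}^nx_i=1\Big\}.$$

The loss $f(x;\eta)$ is convex in $x$ and depends on random circumstances $\eta$. Its derivatives are unavailable. The only possible experiment is to

- name two points;
- learn the loss at both under the same circumstances, which are then drawn afresh.

Gasnikov, Lagunovskaya, Usmanova and Fedorenko [1] estimated how many experiments bring the mean loss within $\varepsilon$ of its minimum. If the loss is smooth and Lipschitz in the Euclidean norm, their best estimate is

$$\mathrm O\left(\frac{M_2^2\ln n}{\varepsilon^2}\right).\tag{1}$$

If it is Lipschitz in the $l_1$ norm and the answers carry noise of level $\varepsilon/4$, their estimate is

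$$\mathrm O\left(\frac{M^2n^2\ln n}{\varepsilon^2}\right),\tag{2}$$

and they conjectured that (2) is optimal up to a constant factor.

Both logarithms come from the entropy prox-function. Do they belong to the problem or to the method? The question matters most for (1). With stochastic gradients, $\mathrm O(M_2^2/\varepsilon^2)$ steps of projected descent suffice, so the logarithm is the entire difference between two numbers and a whole gradient.

We show that the logarithm in (1) is necessary once $\varepsilon/M_2$ is polynomially small in $n$. For example, at $\varepsilon=M_2/\sqrt n$ every two-point method needs $\Omega(n\ln n)$ calls, while $\mathrm O(n)$ stochastic gradients suffice. The logarithm in (2) can be removed for every $\varepsilon$.

The subject goes back to [7]. The upper bounds for nonsmooth functions were improved in [3, 4], with a factor $\ln n$ remaining in both geometries. For the class in (1), the lower bounds of [2, 5] have order $M_2^2/\varepsilon^2$. The same order is obtained in [6], up to logarithms, for deterministic functions in a range of accuracies.

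Section 2 gives the conditions and the known results that we use. Section 3 removes the logarithm from (2). Section 4 constructs problems in which the gradient noise concentrates on exactly the coordinates that a method must study next. Section 5 deduces the lower bound, which is the main result.

## 2. Stochastic optimization with a two-point oracle: conditions and known estimates

Consider the problem

$$f(x)=E_\eta[f(x;\eta)]\to\min_{x\in S_n(1)},$$

with optimal value $f_*$. We use the following **conditions** (they are conditions 1, 3.a, 4 and 5 of [1]):

1. $f(x;\eta)$ is convex in $x$;
2. $E_\eta\|\nabla_xf(x;\eta)\|_\infty^2\le M^2$ for all $x$ and every choice of subgradients;
3. $|f(x;\eta)-f(y;\eta)|\le M_2(\eta)\|x-y\|_2$, where $E\,M_2(\eta)^2\le M_2^2$;
4. $\|\nabla_xf(x;\eta)-\nabla_xf(y;\eta)\|_2\le L_2(\eta)\|x-y\|_2$, where $E\,L_2(\eta)^2\le L_2^2<\infty$.

**Assumption 1.** *In one call the method names two points $x,y$ and receives $f(x;\eta)+\tilde\delta_1$ and $f(y;\eta)+\tilde\delta_2$. Here $\eta$ is drawn afresh and $|\tilde\delta_1|,|\tilde\delta_2|\le\delta$. Given the past, $(\eta,\tilde\delta_1,\tilde\delta_2)$ is independent of the choice of $x,y$.*

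Methods may be adaptive and randomized. A method has *accuracy $\varepsilon$* on a class if its output $\hat x\in S_n(1)$ satisfies $Ef(\hat x)-f_*\le\varepsilon$ for every problem in the class. The letters $c,C$ denote positive absolute constants.

**Theorem 1** (known). *Let $\delta=0$.*

*a) [1, Section 4] Under conditions 1, 3 and 4, accuracy $\varepsilon$ is reached in the number of calls (1), whatever $L_2$ is. If $M_2(\eta)\le M_2$, smoothness is not needed [4, Theorem 1].*

*b) [5, Theorem 2.4] Let $2\le d\le N$. For every two-point method with $N$ rounds on the unit $l_1$ ball of $\mathbb R^d$, there is a problem with convex realizations, $M$-Lipschitz in $l_1$, on which the error is at least $M\sqrt{d/N}/256$ with probability at least $1/7$.*

**Remark 1.** The map $x\mapsto(x_i-x_{d+i})_{i\le d}$, with $d=\lfloor n/2\rfloor$, sends $S_n(1)$ onto that ball and does not increase $l_1$ distances. So under conditions 1 and 2, at least $cM^2n/\varepsilon^2$ calls are needed on the simplex when $n\ge4$ and $\varepsilon\le cM$.

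## 3. A gradient-free method without the logarithm for functions Lipschitz in the $l_1$ norm

Put $\mu=\varepsilon/(2M)$. As in [1], let conditions 1 and 2 hold in the $l_1$ neighbourhood of the simplex of radius $\mu$.

We use a square-root prox-function, which removes the logarithm for multi-armed bandits [13], and let the randomization depend on the current point, as in [14]. The variance is bounded through a Poincaré inequality, as in [4].

At $x\in S_n(1)$ put

$$a_i=x_i+\frac1n,\qquad h_i=\mu\sqrt{\frac{a_i}{2n}},\qquad\text{so that}\qquad\|h\|_1\le\mu,\quad\|h\|_2^2=\frac{\mu^2}n.$$

Draw independent $z_1,\dots,z_n$ with density $\cos^2(\pi z/2)$ on $[-1,1]$, and write $hz=(h_iz_i)_i$. Let $Y_\pm$ be the answers at $x\pm hz$, and set

$$g_i=\frac{Y_+-Y_-}{2h_i}\,\pi\tan\frac{\pi z_i}2.$$

The variable $\pi\tan(\pi z_i/2)$ is minus the logarithmic derivative of the density. It has mean $0$ and second moment $\pi^2$. Integration by parts and Assumption 1 give $Eg=E\nabla f(x+hz)$. Hence, for a minimizer $x_*$,

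$$\langle Eg,x-x_*\rangle\ge E[f(x+hz)-f(x_*+hz)]\ge f(x)-f_*-M\mu.\tag{3}$$

The function $D(z)=f(x+hz;\eta)-f(x-hz;\eta)$ is odd, and $E_\eta(\partial_kD)^2\le4M^2h_k^2$. Fix $z_i$. The mean of $D$ over the other coordinates vanishes at $z_i=0$, so its mean square over $\eta$ is at most $4M^2h_i^2$.

Minus the logarithm of the density has second derivative at least $\pi^2/2$. By the Brascamp–Lieb inequality [15], the variance of $D$ over the other coordinates is at most $2\pi^{-2}\sum_{k\ne i}E(\partial_kD)^2$. Thus $E[D^2\mid z_i]\le4M^2\mu^2/n$, and

$$Eg_i^2\le\frac Q{a_i},\qquad Q=4\pi^2\left(M^2+\frac{n\delta^2}{\mu^2}\right).\tag{4}$$

The prox-function $-2\sum_i\sqrt{x_i+1/n}$ has Bregman divergence

$$V(x',x)=\sum_i\frac{\big(\sqrt{a_i'}-\sqrt{a_i}\big)^2}{\sqrt{a_i}}.$$

Put $x_i^1=1/n$ and $\alpha=1/(2\sqrt{QN})$. At step $t$, compute $g$ at $x^t$. Let $\hat g_i$ be $g_i$ truncated to absolute value at most $1/(2\alpha\sqrt{a_i})$, and set

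$$x^{t+1}=\arg\min_{x\in S_n(1)}\{\alpha\langle\hat g,x\rangle+V(x,x^t)\}.$$

**Theorem 2.** *Under Assumption 1 and conditions 1, 2, for*

$$N=\left\lceil\frac{256\pi^2M^2n}{\varepsilon^2}\left(1+\frac{4n\delta^2}{\varepsilon^2}\right)\right\rceil$$

*we have $Ef\big(\frac1N\sum_{t=1}^Nx^t\big)-f_*\le\varepsilon$.*

**Proof.** The optimality condition for a step gives

$$\alpha\langle\hat g,x^t-x_*\rangle\le V(x_*,x^t)-V(x_*,x^{t+1})+\big[\alpha\langle\hat g,x^t-x^{t+1}\rangle-V(x^{t+1},x^t)\big].$$

Let the step change $\sqrt{a_i}$ from $b$ to $b+e$. Since $|\alpha\hat g_i|\le1/(2b)$, coordinate $i$ contributes to the bracket

$$-2\alpha\hat g_ibe-e^2(\alpha\hat g_i+1/b)\le2\alpha^2\hat g_i^2b^3.$$

By (4), the bracket has mean at most $2\alpha^2Q\sum_i\sqrt{a_i}\le3\alpha^2Q\sqrt n$.

The inequality $(|v|-\lambda)_+\le v^2/(4\lambda)$ and (4) give $\|E(g-\hat g)\|_\infty\le\alpha Q\sqrt n/2$. Also $\|x^t-x_*\|_1\le2$ and $V(x_*,x^1)\le\sqrt n$. Summing and using (3), we bound the expected error by

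$$\frac{\sqrt n}{\alpha N}+4\alpha Q\sqrt n+M\mu=4\sqrt{\frac{nQ}N}+\frac\varepsilon2\le\varepsilon.\qquad\square$$

For $\delta=\varepsilon/4$ this is $\mathrm O(M^2n^2/\varepsilon^2)$, so the conjecture that (2) is optimal is false. For $\delta\le\varepsilon/\sqrt n$ it is $\mathrm O(M^2n/\varepsilon^2)$, which matches Remark 1.

## 4. Smooth convex problems in which the noise follows the method

The solution will be hidden at the end of a chain $A_0\supset A_1\supset\dots\supset A_J$ of sets of coordinates, with $J\asymp\ln n$. A method that has found $A_j$ will see $A_{j+1}$, through slopes of order $n^{-1/2}$, and nothing deeper. Wherever these slopes are visible, the gradient will carry noise of variance $1/|A_j|$ on each coordinate of $A_j$. Each link then costs order $n$ calls, although the sets shrink geometrically.

Hiding successive pieces of a function under a maximum is a classical device [7, 8], used for noisy values in [12]. Layers of hidden coordinates appear in lower bounds for submodular minimization [9, 10], and our pieces are smoothed Lovász extensions [11]. The additional task here is to move the noise along the chain without revealing the chain, while keeping every realization convex.

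**Parameters.** Let $n=16^p$ be large; $o(\cdot)$ refers to $n\to\infty$. Put

$$J=\lfloor p/100\rfloor,\qquad s_k=16^{-k}n,\qquad s=s_J\ge n^{0.99},\qquad R=4/\sqrt s,$$

$$\kappa=\frac1{16n},\qquad T=\frac1{\kappa s}=16^{J+1}\le16n^{0.01},\qquad\zeta=\frac1{4J},\qquad\beta=n^{-3/4}.$$

**The chain.** Let $A_0=\{1,\dots,n\}$. Split $A_{k-1}$ into $s_k$ *groups* of 16 consecutive elements. Form $A_k$ by choosing one element uniformly and independently from each group.

With $U_z=\{i:x_i\ge z\}$, measure how much a point knows about $A_k$ by

$$\sigma_k(x)=\max_{z\in\mathbb R}\left(\frac{|U_z\cap A_k|}{s_k}-\frac{|U_z\cap A_{k-1}|}{s_{k-1}}\right).$$

There are at most $n$ nonempty sets $U_z$. For fixed $x$ and $A_{k-1}$, Hoeffding's inequality gives

$$\Pr\{\sigma_k(x)>a\}\le n\exp(-2a^2s_k),\qquad a>0.\tag{5}$$

**A smooth maximum.** Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Psi(a)=\int_{-\infty}^a\psi$. With independent $\omega_l$ having distribution function $\psi$, define

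$$\operatorname{sm}(z_0,\dots,z_j)=E\max_{0\le l\le j}\left(z_l-\frac{l+\omega_l}n\right),\qquad j\le J-1.$$

This function is convex and nondecreasing, and has bounded second derivatives. It commutes with adding a constant to all arguments, so it is 1-Lipschitz in $l_\infty$. It lies between $\max z_l-J/n$ and $\max z_l$. Moreover:

- (S1) if $z_j\le z_l$ for some $l<j$, the last argument may be deleted;
- (S2) if $z_j\ge z_l+J/n$ for all $l<j$, the value is $z_j-(j+E\omega_j)/n$.

**The random parameter.** Let $\eta$ consist of the following independent objects:

- standard normal variables $\alpha_k,\alpha_k'$ and Brownian motions $W_k$ on $[0,T]$, for $0\le k\le J$;
- standard normal vectors $\xi_k\in\mathbb R^{s_k+1}$, for $0\le k<J$, and $\bar\xi\in\mathbb R^{n+1}$.

Put

$$\gamma_k(t)=n^{0.6}(2T-t)+\sqrt n\Big(\alpha_k+\alpha_k't+\int_0^tW_k\Big),$$

$$w_k(x)=s_k^{-1/2}\langle\xi_k,(x_{A_k},R)\rangle,\qquad\bar w(x)=n^{-1/2}\langle\bar\xi,(x,R)\rangle.$$

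Let $\mathcal E$ be the event that all of $|\alpha_k|,|\alpha_k'|,\sup|W_k|$ are at most $n^{0.05}$, all $\|\xi_k\|_2\le2\sqrt{s_k}$, and $\|\bar\xi\|_2\le2\sqrt n$. Gaussian tail bounds give $\Pr(\mathcal E)\ge1-n^{-4}$. On $\mathcal E$,

$$\gamma_k\ge0,\qquad\gamma_k'\le0,\qquad\sum_k(\gamma_k+|\gamma_k'|)\le n^{0.7}.\tag{6}$$

For fixed $x$ with $\|x\|_2\le R$, the variables $w_k(x)$ and $\bar w(x)$ have standard deviation at most $6/s$. Hence

$$\Pr\{\max_k|w_k(x)|>\beta/4\}\le n^{-4}.\tag{7}$$

**The signal.** For $t\in[0,T]$ and $0\le k\le J$, define the noisy counts $\nu_k$ and their excesses $q_k$:

$$\nu_k(t;x)=\sum_{i\in A_k}\psi\Big(\frac{x_i}\kappa-t\Big)+\sum_{l=k}^J\gamma_l(t),\qquad q_k=\nu_k-\Big(\frac14+k\zeta\Big)s_k.$$

For $0\le l\le j\le J-1$ put

$$\Pi(x)=\kappa\sum_{i=1}^n\Big[4\Psi\Big(\frac{x_i}\kappa\Big)-\frac{4x_i}\kappa+\Psi\Big(\frac{x_i}\kappa-T\Big)\Big],$$

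$$F_{l,j}(x)=\Pi(x)+\kappa\int_0^T\big[\nu_l-4\max\{q_{l+1},\dots,q_{j+1},0\}\big]dt,\qquad\Phi_j=\operatorname{sm}(F_{0,j},\dots,F_{j,j}).$$

Roughly, $F_{l,j}$ charges for mass on $A_l$ and rewards mass that is *spread over* a deeper set. Finding a few elements of $A_{l+1}$ earns nothing.

**The switches for the noise.** Let $\Delta_k=\nu_k/s_k-\nu_{k-1}/s_{k-1}$. Put $\chi_0=1$ and, for $1\le k\le J-1$,

$$\rho_k(x)=\max_{t\in[0,T]}\max\{8\Delta_k,\ \Delta_{k+1}/\zeta\},$$

$$\chi_k(x)=\psi\Big(J^2\int_0^T\big[\psi(64\Delta_k-4)+\psi(8\Delta_{k+1}/\zeta-4)\big]dt\Big).$$

Thus $\chi_k=0$ when $\rho_k\le1/2$. Since $\psi(x_i/\kappa-t)=\Pr\{x_i\ge\kappa(t+\omega_0)\}$, on $\mathcal E$ we have

$$\Delta_k(t;x)\le\sigma_k(x)+n^{-0.29}.\tag{8}$$

**The problem.** For $0\le j\le J-1$ let

$$G_j(x;\eta)=\frac{\Phi_j(x)}{\sqrt n}+\operatorname{sm}\big(w_0+\beta\chi_0,\ \dots,\ w_j+(j+1)\beta\chi_j\big)+\bar w(x)+n^{0.3}\|x\|_2^2,$$

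$$m(x)=40\Big(\sqrt{\|x\|_2^2+1/s}-2/\sqrt s\Big),\qquad f_j(x;\eta)=\begin{cases}\operatorname{sm}(m(x),G_j(x;\eta)),&\|x\|_2\le R,\\ \operatorname{sm}(m(x)),&\|x\|_2>R.\end{cases}$$

The function $f_j$ depends on the chain only through $A_1,\dots,A_{j+1}$. The hard problem is

$$f(x;\eta)=f_{J-1}(x;\eta),\qquad\eta\text{ conditioned on }\mathcal E.\tag{9}$$

**Lemma 1.** *Every realization in (9) is convex on $\mathbb R^n$ and 40-Lipschitz in $l_2$. Its gradient is Lipschitz, with a constant depending only on $n$.*

**Proof.** By Appendix 1, each $F_{l,J-1}$ is convex with Lipschitz gradient. We have $|\partial_i\Pi|\le4$ and

$$\kappa\int_{\mathbb R}\big|\psi(x_i/\kappa-t)-\psi(y_i/\kappa-t)\big|\,dt=|x_i-y_i|.\tag{10}$$

So $F_{l,J-1}$ is 9-Lipschitz in $l_1$, and $\Phi_{J-1}/\sqrt n$ is convex and 9-Lipschitz in $l_2$.

Each $\Delta_k(t;\cdot)$ is a sum of functions of single coordinates, with first derivatives bounded by $CT$ and second derivatives bounded by $CTn$. The chain rule gives

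$$\|\nabla\chi_k\|_2\le CJ^3T^2\sqrt n,\qquad\|\nabla^2\chi_k\|\le CJ^6T^4n.$$

After multiplication by $J\beta$ these bounds become $o(1)$ and $o(n^{0.3})$. Moving $n^{0.3}\|x\|_2^2$ inside the smooth maximum therefore makes every argument convex. Thus $G_{J-1}$ is convex. On the ball $\|x\|_2\le R$ its Lipschitz constant is at most $9+2+2+o(1)$.

Since $\Phi_{J-1}(0)\le n^{0.7}/s$, on this ball $G_{J-1}\le9R+4\sqrt2R+o(R)\le15R$. On its boundary $m\ge20R$. By (S1), the two formulas for $f_{J-1}$ agree near the boundary. As $m$ is smooth, convex and 40-Lipschitz, all claims follow. □

The next lemma is an algebraic statement. It holds when any continuous functions of $t$ are substituted for the counts $\nu_k$.

**Lemma 2.** *Let $\nu_{j-1}\ge\nu_j$ on $[0,T]$.*

*a) If $1\le j\le J$ and $\Delta_j\le1/8$ on $[0,T]$, then $F_{j-1,j-1}\ge\Pi+\kappa\int_0^T\nu_j\,dt$.*

*b) If $1\le j\le J-1$ and $\rho_j\le1$, then $\Phi_j=\Phi_{j-1}$.*

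**Proof.** a) We show that $\nu_{j-1}-4(q_j)_+\ge\nu_j$. This is clear where $q_j\le0$. Elsewhere $\nu_j>s_j/4$, so $\nu_{j-1}\ge16(\nu_j-s_j/8)\ge8\nu_j$, which suffices.

b) The inequality $\Delta_{j+1}\le\zeta$ says that $q_{j+1}\le q_j/16$, so $q_{j+1}\le\max\{q_j,0\}$. Hence $F_{l,j}=F_{l,j-1}$ for $l<j$. By a), $F_{j,j}\le F_{j-1,j-1}$. Apply (S1). □

**Lemma 3.** *Let $\eta\in\mathcal E$, $\sigma_{j+1}(x)\le1/32$, and $\sigma_k(x)\le\zeta/4$ for all $k\ge j+2$. If $\|x\|_2\le R$, assume also that $\max_k|w_k(x)|\le\beta/4$. Then $f(\cdot;\eta)=f_j(\cdot;\eta)$ at $x$. If $\|x\|_2<R$, the equality holds in a neighbourhood of $x$.*

**Proof.** Outside the ball there is nothing to prove. Inside, (8) gives $\rho_k<1/2$ for all $k>j$. By (6) and Lemma 2, $\Phi_{J-1}=\dots=\Phi_j$. For $k>j$ we also have $\chi_k=0$ and $w_k<w_0+\beta$, so (S1) deletes these arguments from $G_{J-1}$. The strict inequalities persist near $x$. □

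**Lemma 4.** *Let $x^*$ be the uniform probability vector on $A_J$. Every $x\in\mathbb R^n$ with $\sigma_J(x)\le1/32$ satisfies $f(x)-f(x^*)\ge1/(2\sqrt n)$.*

**Proof.** At $x^*$ we have $\Pi\le0$, and each $\nu_k$ exceeds $s\psi(T-t)$ by an amount in $[0,n^{0.7}]$. Keeping only $q_J=\nu_J-s/2$ in the maximum gives

$$F_{l,J-1}(x^*)\le\kappa\int_0^T\big[2s-3s\psi(T-t)+n^{0.7}\big]dt=-1+o(1).$$

The other terms of $G_{J-1}(x^*;\eta)$ have mean absolute value $\mathrm O(J\beta+n^{0.3}/s)=o(n^{-1/2})$. Also $m(x^*)\le-n^{-1/2}$. Hence $f(x^*)\le(-1+o(1))/\sqrt n$.

If $\|x\|_2>R$, then $f(x)>0$. Otherwise (8), Lemma 2a and $\Psi(a)\ge a-1$ give $F_{J-1,J-1}(x)\ge\Pi(x)\ge-1/4$. Therefore

$$f(x;\eta)\ge\frac{-1/4-o(1)}{\sqrt n}+w_0(x)+\bar w(x).$$

By symmetry, the last two terms have mean zero given $\mathcal E$. □

## 5. Application of the construction of Section 4 to arbitrary two-point methods

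We first bound what one call reveals. Write $\mathrm{KL}$ for the Kullback–Leibler divergence. In Lemma 5, $\eta$ has its Gaussian law and is not conditioned on $\mathcal E$.

**Lemma 5.** *Fix $A_0,\dots,A_j$ and two choices of $A_{j+1}$ that differ in one group $H$. Let $\|x\|_2,\|y\|_2\le R$ and $u=y-x$. The corresponding laws $P,P'$ of $(f_j(x;\eta),f_j(y;\eta))$ satisfy*

$$\mathrm{KL}(P\|P')\le\frac Cn\left(1+s_j\frac{\|u_H\|_2^2}{\|u_{A_j}\|_2^2}\right),\qquad\text{where }0/0=0.\tag{11}$$

**Proof.** Let the second choice replace $i\in H$ by $i'\in H$. Put

$$\lambda=|u_i|+|u_{i'}|,\qquad r_x(t)=\psi(x_{i'}/\kappa-t)-\psi(x_i/\kappa-t).$$

We reveal more than the two answers, in four steps, and add the divergences by the chain rule. If $\lambda=0$, only the first step contributes.

*Step 1.* Reveal the functions $\nu_0(\cdot;x),\dots,\nu_{j+1}(\cdot;x)$. On these, changing the hypothesis has the same effect as adding $r_x$ to $\gamma_{j+1}$ and subtracting it from $\gamma_j$. By the Cameron–Martin formula, the divergence is at most

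$$\frac1n\Big(r_x(0)^2+r_x'(0)^2+\int_0^T(r_x'')^2dt\Big)\le\frac Cn.$$

The differences $\nu_k(\cdot;y)-\nu_k(\cdot;x)$ are not random. So, given the revealed functions, each hypothesis prescribes the counts at $y$. The two prescriptions agree for $k\le j$. For $k=j+1$ they differ by $r=r_y-r_x$, where $|r|\le2$ and, by (10), $\kappa\int|r|\le\lambda$.

Let $\varphi,\chi$ and $\varphi',\chi'$ be the resulting values of $\Phi_j(y)/\sqrt n$ and $\chi_j(y)$. The definitions give

$$|\varphi-\varphi'|\le\frac4{\sqrt n}\min\Big\{\lambda,\frac2s\Big\},\qquad J\beta|\chi-\chi'|\le CJ^4\beta T\lambda\le n^{-0.7}\lambda.\tag{12}$$

*Step 2.* Reveal $\xi_0,\dots,\xi_{j-1}$, $w_j(x)$ and $\bar w(x)$. This costs nothing. Now $G_j(x;\eta)$ is the same function of the revealed data under both hypotheses.

If $\|v\|_2\le R$, the squared cosine of the angle between $(v,R)$ and any nonzero vector with last coordinate zero is at most $1/2$. Hence $w_j(y)$ and $\bar w(y)$ remain independent and Gaussian, with variances at least $\|u_{A_j}\|_2^2/(2s_j)$ and $\|u\|_2^2/(2n)$ respectively.

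*Step 3.* Reveal $Z=w_j(y)+\Phi_j(y)/\sqrt n$. Its two conditional laws have equal variances, and their means differ by $\varphi-\varphi'$. The cost is at most $16s_j\lambda^2/(n\|u_{A_j}\|_2^2)$.

*Step 4.* Reveal $G_j(y;\eta)$. For $k<j$, the numbers $z_k=w_k(y)+(k+1)\beta\chi_k(y)$ are already determined and are the same under both hypotheses. Under the first hypothesis,

$$G_j(y;\eta)=\Gamma+\bar w(y)+n^{0.3}\|y\|_2^2,\qquad\Gamma=\operatorname{sm}\big(z_0+\varphi,\dots,z_{j-1}+\varphi,\ Z+(j+1)\beta\chi\big).$$

Under the second, $\Gamma$ is replaced by $\Gamma'$, formed from $\varphi',\chi'$. The cost is at most $nE(\Gamma-\Gamma')^2/\|u\|_2^2$, where the expectation is under the first hypothesis.

By (12), we always have $|\Gamma-\Gamma'|\le5\lambda/\sqrt n$. We claim that $|\Gamma-\Gamma'|\le n^{-0.7}\lambda$ whenever $\eta\in\mathcal E$ and $\max_k|w_k(y)|\le\beta/4$. For $j=0$ we have $\Gamma=\Gamma'$. For $j\ge1$ there are two cases.

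- Suppose $\rho_j(y)\le7/8$. Adding $r$ to $\nu_{j+1}$ changes $\rho_j$ by at most $8J/s$. So Lemma 2b applies to both prescriptions and gives $\varphi=\varphi'$. The claim follows from (12).
- Suppose $\rho_j(y)>7/8$. By (6), the functions $8\Delta_j$ and $\Delta_{j+1}/\zeta$ are $CJ$-Lipschitz in $t$. So one of them is at least $3/4$ on an interval of length $J^{-2}$, and is still at least $5/8$ there after $r$ is added. Thus $\chi=\chi'=1$. In both $\Gamma$ and $\Gamma'$ the last argument exceeds the others by at least $\beta/2-|\varphi-\varphi'|\ge J/n$. By (S2), $\Gamma=\Gamma'$.

The excluded event has probability at most $2n^{-4}$, so this step costs at most $2n^{-0.4}\lambda^2/\|u\|_2^2$.

The two answers are fixed functions of the revealed data. Adding the costs and using $n^{-0.4}\le s_j/n$ and $\lambda^2\le2\|u_H\|_2^2$ gives (11). □

Next we sum (11) over the groups, as in the Assouad-type arguments of [2].

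**Lemma 6.** *There is an absolute $c_1>0$ with the following property. Fix $A_0,\dots,A_j$ and draw $A_{j+1}$. Let any method make $N_0=\lfloor c_1n\rfloor$ calls to $f_j$, with unconditioned $\eta$. With probability at least $1/2$, all its query points satisfy $\sigma_{j+1}\le1/32$.*

**Proof.** We may fix the method's random seed. Let $\theta=(\theta_H)$ list the choices made in the groups. Let $X$ be the transcript, with law $P_\theta$. Let $\theta^H$ be $\theta$ with the choice in $H$ redrawn. Independence of the choices and convexity of $\mathrm{KL}$ bound the mutual information:

$$I(\theta;X)\le\sum_HI(\theta_H;X\mid\theta_{-H})\le\sum_HE\,\mathrm{KL}(P_\theta\|P_{\theta^H}).$$

An answer outside the ball is known in advance. A call with both points outside contributes nothing, and a call with one point outside is covered by (11) with $x=y$. Apply the chain rule over the calls. Since $\sum_H\|u_H\|_2^2=\|u_{A_j}\|_2^2$ and $s_j=16s_{j+1}$, we obtain $I(\theta;X)\le CN_0s_{j+1}/n$.

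Let $B$ be the event that some query has $\sigma_{j+1}>1/32$. If $X$ and $\theta$ were independent, (5) would bound its probability by $2N_0n\,e^{-s_{j+1}/512}\le e^{-s_{j+1}/1024}$. The data processing inequality therefore gives

$$\Pr(B)\le\frac{I(\theta;X)+\ln2}{s_{j+1}/1024}\le\frac12$$

for small enough $c_1$. □

**Theorem 3.** *There is an absolute $c_2>0$ such that the following holds for all large $n=16^p$. Let a method make at most $c_2n\ln n$ exact two-point calls, at any points of $\mathbb R^n$, to problem (9) with a random chain. With probability at least $3/4$, its output $\hat x\in\mathbb R^n$ satisfies*

$$f(\hat x)-f(x^*)\ge\frac1{2\sqrt n}.$$

**Proof.** Fix the method's seed. Run it against an auxiliary oracle that keeps a counter $j$, initially $0$. On a call $(x,y)$, this oracle acts as follows.

- If $\max\{\sigma_{j+1}(x),\sigma_{j+1}(y)\}>1/32$, it increases $j$ by one.
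- If $j=J-1$, it stops the run.
- Otherwise it answers with $f_j$ and a fresh unconditioned $\eta$.

*The run is unlikely to be stopped.* Extend the method by dummy calls at the origin. Call stage $j$ short if the counter passes from $j$ to $j+1$ after fewer than $N_0$ calls have been answered with $f_j$.

Condition on $A_1,\dots,A_j$ and on the history up to the moment when the counter becomes $j$. Then $A_{j+1}$ still has its original conditional law. By Lemma 6, stage $j$ is short with conditional probability at most $1/2$. By Azuma's inequality, with probability $1-o(1)$ at least $J/4$ of the stages $0,\dots,J-2$ are not short. In that case the run is not stopped within $N_0J/5$ calls. Choose $c_2$ so that $c_2n\ln n\le N_0J/5$.

*The auxiliary run agrees with the real one.* Suppose a query, or the output, is submitted while the counter equals $j$, before any increase. Given $A_1,\dots,A_{j+1}$ and the history, the deeper sets have their original conditional law. By (5) and a union bound, with probability $1-o(1)$ every such point has

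$$\sigma_k\le\zeta/4\le1/32\qquad\text{for all }k\ge j+2.\tag{13}$$

By (7), with probability $1-o(1)$ every draw of $\eta$ also lies in $\mathcal E$ and has $\max_k|w_k|\le\beta/4$ at those of its query points that lie in the ball.

On these events Lemma 3 applies to each answered call, with the updated value of the counter. Let the real oracle use the same $\eta$ whenever $\eta\in\mathcal E$, and an independent conditioned draw otherwise. The two runs then coincide with probability $1-o(1)$.

Since the counter is at most $J-2$ at the end, (13) gives $\sigma_J(\hat x)\le1/32$. Apply Lemma 4. □

It remains to pass to arbitrary $n$ and $\varepsilon$.

**Theorem 4.** *There are absolute constants $c,n_0>0$ such that the following holds when $\min\{n,M_2/\varepsilon\}\ge n_0$. For some finite $L_2$, depending only on $n,M_2,\varepsilon$, every two-point method of accuracy $\varepsilon$ under conditions 1, 3, 4 makes*

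$$N\ge c\,\frac{M_2^2}{\varepsilon^2}\,\ln\min\Big\{n,\frac{M_2}\varepsilon\Big\}$$

*calls in the worst case. This holds with $\delta=0$ and with queries anywhere in $\mathbb R^n$. If $n\ge(M_2/\varepsilon)^2$, it holds even on the subclass with $M_2(\eta)\le M_2$ for all $\eta$.*

**Proof.** Let $d$ be the largest power of 16 not exceeding $\min\{n,(M_2/(320\varepsilon))^2\}$. Put $\vartheta=d(320\varepsilon/M_2)^2\le1$. Take problem (9) in dimension $d$ and regard it as a function of the first $d$ coordinates.

With probability $\vartheta$, multiply the realization by $M_2/(40\sqrt\vartheta)$; otherwise replace it by zero. By Lemma 1, conditions 1, 3 and 4 hold. The gap in Theorem 3 becomes

$$\frac{M_2\sqrt\vartheta}{40}\cdot\frac1{2\sqrt d}=4\varepsilon.$$

Suppose $4\vartheta N\le c_2d\ln d$. Simulate the method using the oracle of (9), and halt with an arbitrary output if more than $4\vartheta N$ calls to that oracle are needed. By Markov's inequality this happens with probability at most $1/4$.

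By Theorem 3, the original method then has error at least $4\varepsilon$ with probability at least $1/2$. So its expected error is at least $2\varepsilon$ for some chain, a contradiction. Hence

$$N>\frac{c_2d\ln d}{4\vartheta}\ge\frac{cM_2^2\ln d}{\varepsilon^2},$$

and $\ln d\ge\frac12\ln\min\{n,M_2/\varepsilon\}$ when $n_0$ is large.

If $n\ge(M_2/\varepsilon)^2$, then $\vartheta>1/16$. Using $1$ in place of $\vartheta$ loses only a constant factor and gives $M_2(\eta)\le M_2$. □

**Remark 2.** Theorems 3 and 4 also hold for the directional-derivative oracle of [1, Section 4], which returns $\langle\nabla_xf(x;\eta),u\rangle$. For $\|x\|_2\ge R$ the answer is known in advance. For $\|x\|_2<R$, apply (11) at $y=x+\tau u$ and let $\tau\downarrow0$. The bound does not depend on $\tau$, the difference quotients converge, and $\mathrm{KL}$ is lower semicontinuous. Lemma 3 gives equality in a neighbourhood of $x$, and the rest of the proof is unchanged.

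Table 1 collects the results. Each entry is the factor multiplying $M_2^2/\varepsilon^2$ or $M^2/\varepsilon^2$. In the first row, $a>0$ is fixed, $n$ is large and $L_2$ is unrestricted.

**Table 1**

| Class | Upper bound in [1, 4] | Lower bound in [5] | This paper |
|---|---|---|---|
| Conditions 1, 3, 4; $\delta=0$; $\varepsilon\le M_2n^{-a}$ | $\mathrm O(\ln n)$ | $\Omega(1)$ | $\Theta(\ln n)$ |
| Conditions 1, 2; $\delta\le\varepsilon/\sqrt n$; $\varepsilon\le cM$ | $\mathrm O(n\ln n)$ | $\Omega(n)$ | $\Theta(n)$ |
| Conditions 1, 2; $\delta=\varepsilon/4$; $\varepsilon\le cM$ | $\mathrm O(n^2\ln n)$ | $\Omega(n)$ | $\mathrm O(n^2)$ |

## 6. Conclusion

The two logarithms behave differently because of where the gradient noise can go. When gradients are bounded in $l_\infty$, each coordinate has its own bound on the noise. A method then gains by directing its measurements at the coordinates that remain plausible. When gradients are bounded in $l_2$, all the noise can move onto those coordinates, and Section 4 shows that smooth convex realizations can do this. At polynomial accuracy, the factor $\ln^2n$ in [1, Theorem 3] can thus be lowered to $\ln n$ for an exact oracle, and no further.

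The lower bound has some restrictions. It concerns two points per realization, and its smoothness constant is not bounded as the problem grows. For $\varepsilon\ll M_2/\sqrt n$ it uses the fact that condition 3 bounds only a second moment. We do not claim that it is sharp when $M_2/\varepsilon=n^{o(1)}$, or that the last row of Table 1 is sharp.

## Appendix 1

**Lemma.** *On $\mathcal E$, each $F_{l,J-1}$ is convex on $\mathbb R^n$ and has a $(C/\kappa)$-Lipschitz gradient.*

**Proof.** Put $q_{J+1}=0$, $A_{J+1}=\emptyset$, $D_k=A_k\setminus A_{k+1}$ and $v_i=x_i/\kappa$. For suitable constants $e_k$,

$$q_k-q_{k+1}=\sum_{i\in D_k}\psi(v_i-t)+\gamma_k(t)-e_k.$$

By (6) this is nonincreasing in $t$. Hence the largest maximizer of $q_k(t)$ over $l<k\le J+1$ is nondecreasing in $t$.

Let $K=\{\tau:0\le\tau_{l+1}\le\dots\le\tau_J\le T\}$. For $\tau\in K$, the sum $\sum_{k:\tau_k>t}(q_k-q_{k+1})$ telescopes to $q_{k(t)}$ with $k(t)$ nondecreasing. Every nondecreasing selection $k(t)$ arises in this way, up to finitely many $t$. Therefore

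$$\int_0^T\max_{l<k\le J+1}q_k\,dt=\max_{\tau\in K}\sum_{k=l+1}^J\int_0^{\tau_k}(q_k-q_{k+1})\,dt.$$

Since $\int_0^\tau\psi(v-t)\,dt=\Psi(v)-\Psi(v-\tau)$, up to a term independent of $x$ we get

$$\begin{aligned}\frac{F_{l,J-1}(x)}\kappa={}&\sum_{i\in A_l}\Psi(v_i)+\sum_{i\notin A_l}\Psi(v_i-T)+4\sum_{i\notin A_{l+1}}\Psi(v_i)-4\sum_{i=1}^nv_i\\&+4\min_{\tau\in K}\sum_{k=l+1}^J\Big[\sum_{i\in D_k}\Psi(v_i-\tau_k)+\int_0^{\tau_k}(e_k-\gamma_k)\,dt\Big].\end{aligned}$$

The first line is convex. The expression under the minimum is jointly convex in $(x,\tau)$, because $\Psi$ is convex and $\gamma_k$ is nonincreasing. Minimizing over the convex set $K$ preserves convexity.

For each fixed $\tau$, the whole right-hand side multiplied by $\kappa$ has Hessian in $x$ at most $(C/\kappa)I$. Hence $F_{l,J-1}-\frac C{2\kappa}\|x\|_2^2$ is a minimum of concave functions, and so is concave. A convex function with this property has a $(C/\kappa)$-Lipschitz gradient. □
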